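# The Nakamura Number and the Core of Reliability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reliability extension of a cooperative game, agents fail independently and each coalition is worth the expected value of its survivors. We ask how much failure guarantees a non-empty core, whatever the number of agents. Let $\sigma_k$ be the critical failure probability for the monotone simple games in which every $k$ winning coalitions share an agent, that is, whose Nakamura number exceeds $k$. We prove that $1/k\le\sigma_k\le\min\{1/2,\,4/(k+3)\}$ for every $k\ge2$, and that the lower bound is asymptotically exact: $\sigma_k=(1+o(1))/k$ as $k\to\infty$. Below $1/k$, the subsidy needed to stabilize such a game can be arbitrarily large. For proper games whose agents all fail with probability at least $1/2$, we give an explicit core imputation and approximate it by sampling.

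## 1 Introduction

A committee receives a reward if enough of its members turn up to pass a motion, and the members must agree beforehand how to share the expected reward. If everyone is sure to attend and nobody holds a veto, no agreement is stable, since some winning coalition can always drop a paid member and keep her share. Random absences change this. A coalition that drops a member now risks falling short on the day, so spare members have a value. How unreliable must the members be before a stable agreement is sure to exist?

Bachrach, Meir, Feldman and Tennenholtz [3] introduced the *reliability extension* to model such situations. They gave a five-agent game whose empty core becomes non-empty under failures, and asked which conditions on the base game and the survival probabilities guarantee a non-empty core. Later work showed that failures preserve total balancedness [2], and found by simulation that they tend to stabilize weighted voting games [5]. The general guarantees in these papers assume a base game that is already stable, or approximately so.

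**Our contribution** We give a condition under which failures *create* a core. It involves a single classical parameter of a monotone simple game, its Nakamura number [16], which is the least number of winning coalitions with no common agent. Our main result is the following. For every $\eta>0$ and all sufficiently large $k$, if the Nakamura number exceeds $k$ and every agent fails with probability at least $(1+\eta)/k$, then the core is non-empty. The number of agents and the remaining structure of the game are arbitrary. The constant is optimal: for every failure probability below $1/k$, some such game has an empty core.

We also show that failure probability $\min\{1/2,\,4/(k+3)\}$ suffices for every $k\ge2$. Thus the critical value for proper games ($k=2$) is exactly $1/2$. The upper bound $1/2$ can also be deduced from recent work on intersecting families [14], so the new mathematics lies in the bounds that decrease with $k$. We do not determine the exact critical value for any fixed $k\ge3$.

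Section 2 sets up notation and states the theorem. Section 3 treats proper games, Section 4 proves the bounds valid for all $k$, and Section 5 obtains the sharp constant. Earlier work is discussed in Section 6.

## 2 Preliminaries

A game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *simple* if its values lie in $\{0,1\}$, and then $C$ *wins* if $v(C)=1$. All simple games in this paper are monotone: supersets of winning coalitions win.

**The core** Write $p(C)=\sum_{i\in C}p_i$. The core of $v$ consists of the vectors $p\ge0$ with $p(N)=v(N)$ and $p(C)\ge v(C)$ for all $C$. A game is *totally balanced* if its restriction to every set of agents has a non-empty core.

**The reliability extension** Given $\mathbf r\in[0,1]^N$, let $X$ contain each agent $i$ independently with probability $r_i$. The reliability extension [3] is the game $v^{\mathbf r}(C)=\mathbb E\,v(C\cap X)$. When every agent has the same failure probability $s=1-r_i$, we denote it by $v_s$.

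**The Nakamura number** For a simple game, $\nu(v)$ is the least number of winning coalitions with empty intersection, and $\nu(v)=\infty$ if there is no such collection. A game is *proper* if $\nu(v)>2$. Games with a veto agent have $\nu(v)=\infty$.

**Definition 1.** *A number $s\in[0,1]$ is $k$-stabilizing if $v^{\mathbf r}$ has a non-empty core for every monotone simple game with $\nu(v)>k$ and every $\mathbf r$ with $1-r_i\ge s$ for all $i$. Let $\sigma_k$ be the infimum of these numbers.*

**Theorem 1 (The Critical Failure Probability).** *For every $k\ge2$,*
$$\frac1k\le\sigma_k\le\min\Big\{\frac12,\frac4{k+3}\Big\}.$$
*Moreover, $\lim_{k\to\infty}k\sigma_k=1$.*

Theorem 1 combines Theorems 2–5 below. It is enough to study equal failure probabilities, by an averaging argument like the one behind the results of [2].

**Lemma 1.** *Let $s<1$. If $v_s$ has a non-empty core for every simple game with $\nu(v)>k$, then $s$ is $k$-stabilizing.*

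*Proof.* Let $T$ contain each $i$ independently with probability $r_i/(1-s)$, and put $u^T(C)=v(C\cap T)$. Every coalition that wins in $u^T$ wins in $v$, so $\nu(u^T)>k$. Choose $p^T$ in the core of $(u^T)_s$. Since $v^{\mathbf r}=\mathbb E_T(u^T)_s$, the vector $\mathbb E_T\,p^T$ is in the core of $v^{\mathbf r}$. □

**Fourier expansion** Fix $s\in(0,1)$ and let $Y$ contain each agent independently with probability $s$. The functions
$$\chi_S(Y)=\prod_{i\in S}\frac{\mathbf 1[i\in Y]-s}{\sqrt{s(1-s)}},\qquad S\subseteq N,$$
form an orthonormal basis. We write $\hat h(S)=\mathbb E[h\chi_S]$, so that $\mathbb E h^2=\sum_S\hat h(S)^2$. Averaging $h$ over the coordinates in a set $U$ keeps exactly the terms with $S\cap U=\emptyset$.

## 3 Proper Reliability Games

**Theorem 2.** *If $v$ is a proper simple game and $r_i\le1/2$ for all $i$, then $v^{\mathbf r}$ has a non-empty core.*

*Proof.* By Lemma 1 we may take all $r_i=1/2$, so the survivor set $X$ is uniform. Let $h(X)=v(X)-v(N\setminus X)$. Then $\mathbb Eh=0$. A set and its complement cannot both win, so $\mathbb Eh^2=2v^{\mathbf r}(N)$. Hence
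$$p_i=\frac12\sum_{S\ne\emptyset:\ \max S=i}\hat h(S)^2$$
defines a vector $p\ge0$ with $p(N)=v^{\mathbf r}(N)$.

Fix $C$ and let $h_C=\mathbb E[h\mid X\cap C]$. If $C\cap X$ wins then $h_C=1$, and if $C\setminus X$ wins then $h_C=-1$. These events are disjoint and each has probability $v^{\mathbf r}(C)$. Therefore
$$p(C)\ge\frac12\sum_{S\subseteq C}\hat h(S)^2=\frac12\,\mathbb Eh_C^2\ge v^{\mathbf r}(C).\qquad\square$$

The weights $p_i$ are those proposed by Kahn in connection with Chvátal's conjecture [12]. They can be estimated without evaluating $v^{\mathbf r}$.

**Algorithm 1.** *CoreSample$(v,\mathbf r)$:*

1. Put each $i$ in $T$ independently with probability $2r_i$, and define $h(X)=v(T\cap X)-v(T\setminus X)$.
2. Draw independent uniform sets $X,X'\subseteq N$.
3. For $0\le j\le n$, let $X^j$ agree with $X$ on $\{1,\dots,j\}$ and with $X'$ elsewhere.
4. Return the vector with entries $\frac12h(X)\big(h(X^i)-h(X^{i-1})\big)$.

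Given $T$, we have $\mathbb E[h(X)h(X^j)]=\sum_{S\subseteq\{1,\dots,j\}}\hat h(S)^2$. So under the assumptions of Theorem 2, the expected output is the core imputation supplied by that theorem and Lemma 1. Each entry lies in $[-1,1]$. By Hoeffding's inequality, the average of $\lceil2n^2\epsilon^{-2}\ln(2n/\delta)\rceil$ runs is within $\ell_1$-distance $\epsilon$ of that imputation with probability at least $1-\delta$.

## 4 General Simple Games

The last proof exchanges survivors with failed agents, a symmetry that is lost when failures are rare. We now argue in the opposite direction. Starting from an empty core, we construct a small collection of winning coalitions with no common agent.

Fix a simple game $v$ and $s\in(0,1)$, and let $Y$ be the set of failed agents. Call $B$ *tolerable* if $N\setminus B$ wins, and let $\mathcal D$ be the family of tolerable sets. It is a *downset*, meaning that it is closed under taking subsets. The Nakamura number is the least number of tolerable sets that cover $N$. Define
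$$f(Y)=\mathbf 1[Y\in\mathcal D],\qquad q=\mathbb Ef,\qquad g_B(Y)=f(Y)-f(Y\cup B).$$
The function $g_B$ takes values in $\{0,1\}$, vanishes outside $\mathcal D$, and is non-decreasing in $B$. Also $v_s(N)=q$ and $v_s(N\setminus B)=q-\mathbb Eg_B$. We use the following form of the Bondareva–Shapley duality.

**Lemma 2.** *If $v_s$ has an empty core, then $q>0$ and there are weights $\kappa_B\ge0$ on the tolerable sets such that*
$$\sum_{B\ni i}\kappa_B=1\quad\text{for all }i,\qquad\qquad\sum_B\kappa_B\,\mathbb Eg_B<q.\tag{1}$$
*In particular, every singleton is tolerable.*

*Proof.* If $q=0$, the zero vector is in the core. So $q>0$. Maximize $p(N)$ subject to $p\ge0$ and $p(B)\le\mathbb Eg_B$ for all $B\in\mathcal D$. A feasible point with $p(N)\ge q$ could be scaled to have $p(N)=q$. It would then be in the core, because $\mathbb Eg_B=q$ for $B\notin\mathcal D$. Thus the optimum is less than $q$.

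An optimal dual solution satisfies (1) with "$\ge1$" in place of "$=1$". If $i$ is covered with weight more than $1$, move the excess from sets $B\ni i$ to the sets $B\setminus\{i\}$. This does not raise the cost or affect the other agents. □

The next identity uses Friedgut's signed disjointness kernel [11], restricted to a set $R$ in the spirit of Li [15]. Put $\rho=(1-s)/s$.

**Lemma 3.** *If $R$ is not a union of two tolerable sets and $h$ vanishes outside $\mathcal D$, then*
$$\sum_{S\subseteq R}(-\rho)^{|S|}\hat h(S)^2=0.$$

*Proof.* With $Y'$ an independent copy of $Y$, the sum equals
$$\mathbb E\Big[h(Y)h(Y')\prod_{i\in R}\big(1-\rho\,\chi_{\{i\}}(Y)\chi_{\{i\}}(Y')\big)\Big].$$
If $Y,Y'\in\mathcal D$, some $i\in R$ lies in neither set. For this agent $\chi_{\{i\}}(Y)\chi_{\{i\}}(Y')=1/\rho$, so the product is zero. □

**Theorem 3.** *If $v$ is a simple game, $s\in(0,1)$ and $v_s$ has an empty core, then $\nu(v)<4/s-2$. Hence $4/(k+3)$ is $k$-stabilizing for every $k\ge2$.*

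*Proof.* Take $\kappa$ from Lemma 2 and define
$$e(S)=\sum_B\kappa_B\,\hat g_B(S)^2-\hat f(S)^2.$$
Suppose $i\in S$. For $B\ni i$, the function $f(Y\cup B)$ does not depend on coordinate $i$, so $\hat g_B(S)=\hat f(S)$. These sets $B$ have total weight $1$. Hence $e(S)\ge0$ for all $S\ne\emptyset$. On the other hand, Parseval's identity and (1) give $\sum_Se(S)<0$. Thus
$$e_0:=-e(\emptyset)>\sum_{S\ne\emptyset}e(S)\ge0.$$

Let $a_S=\rho^{|S|}e(S)/e_0$ for $|S|\ge2$, and $a_S=0$ otherwise. Write $a(R)=\sum_{S\subseteq R}a_S$. Then
$$\sum_Sa_S\,\rho^{-|S|}<1.\tag{2}$$
If $R$ is not a union of two tolerable sets, Lemma 3 applied to $f$ and to each $g_B$ gives $\sum_{\emptyset\ne S\subseteq R}(-\rho)^{|S|}e(S)=e_0$. The terms with $|S|$ odd are non-positive, so $a(R)\ge1$. Consequently, every $R$ with $a(R)<1$ is a union of two tolerable sets.

Place the agents at independent uniform points of $[0,1]$. Scan them from left to right and cut them into blocks, extending each block as long as its $a$-value stays below $1$. Let $J$ be the number of blocks, so that $\nu(v)\le2J$.

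For $j<J$, let $R_j$ be block $j$ together with the first agent of the next block, and let $\ell_j$ be its diameter. Since $a(R_j)\ge1$,
$$1\le\rho\ell_j+(1-\rho\ell_j)_+\le\rho\ell_j+\sum_{S\subseteq R_j}a_S\,(1-\rho\operatorname{diam}S)_+ .$$
We have $\sum_j\ell_j\le1$, and a set of two or more agents lies in at most one $R_j$. Summing over $j$ gives
$$J-1\le\rho+\sum_{|S|\ge2}a_S\,(1-\rho\operatorname{diam}S)_+ .$$
A union bound over the leftmost agent shows that $\Pr(\operatorname{diam}S\le u)\le|S|u^{|S|-1}$. Therefore
$$\mathbb E(1-\rho\operatorname{diam}S)_+=\rho\int_0^{1/\rho}\Pr(\operatorname{diam}S\le u)\,du\le\rho^{1-|S|}.$$
By (2), some placement has $J<2\rho+1$. So $\nu(v)<4\rho+2=4/s-2$.

At $s=4/(k+3)$ this reads $\nu(v)<k+1$, and Lemma 1 gives the last assertion. □

We now show that no failure probability below $1/k$ suffices, even approximately.

**Theorem 4.** *Let $k\ge2$ and $0\le s<1/k$. For every $A>0$ there is a simple game with $\nu(v)=k+1$ such that every $p$ with $p(C)\ge v_s(C)$ for all $C$ has $p(N)>A$. In particular, $\sigma_k\ge1/k$.*

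*Proof.* Take an integer $M>k\max\{1,2A\}$. For each $k$-element set $I\subseteq\{1,\dots,M\}$, create a separate cell of $m$ agents. Let $C_j$ be the union of the cells with $j\in I$. A coalition wins if, for some $j$, it contains more than $(1-1/k)m$ agents of every cell of $C_j$.

Given $k$ winning coalitions, choose $I$ containing a witnessing index for each. Each coalition misses fewer than $m/k$ agents of cell $I$, so they share an agent. The winning coalitions $C_1,\dots,C_{k+1}$ share none. Thus $\nu(v)=k+1$.

Since $s<1/k$, the law of large numbers gives $v_s(C_j)\ge1/2$ for large $m$. Every agent lies in exactly $k$ of the $C_j$, so $k\,p(N)=\sum_jp(C_j)\ge M/2>kA$. As $v_s(N)\le1$, taking $A=1$ gives an empty core. □

## 5 The Sharp Constant

This section removes the factor $4$ from Theorem 3 when failures are rare.

**Theorem 5.** *For every $\eta>0$ there is $s_0>0$ with the following property. If $0<s\le s_0$ and $v$ is a simple game such that $v_s$ has an empty core, then $\nu(v)\le(1+\eta)/s$. Hence $(1+\eta)/k$ is $k$-stabilizing for all sufficiently large $k$.*

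Throughout the section, $v_s$ has an empty core and $\kappa$ satisfies (1). A random partition of $N$ into $1/s$ parts has parts distributed like $Y$, and we would like to turn such a partition into a cover by tolerable sets. The main obstacle is that $q$, the probability that a part is tolerable, may be arbitrarily small.

Section 5.1 raises this probability to a constant by protecting some agents from failure. Section 5.2 then covers all but $O(1/s)$ agents, and Section 5.3 covers the rest at negligible cost.

### 5.1 Protecting agents

For $W\subseteq N$, let $q(W)=\Pr(Y\setminus W\in\mathcal D)$. This is the probability of success when the agents of $W$ never fail.

**Lemma 4.** *For every integer $m\ge2$ there is $\delta>0$, depending only on $m$, such that (1) implies one of the following:*

1. *some tolerable set $B$ has $q(B)\ge\delta$;*
2. *there are pairwise disjoint sets $W_1,\dots,W_m$ with $q(W_a)\ge\delta$ for all $a$.*

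The proof uses two standard inequalities.

- *Shearer's inequality* [8], in relative entropy form. Let $P$ be any law and $\mu$ a product law on $\{0,1\}^N$, and let a random set $V$ contain each coordinate with probability $b$. Then the marginals on $V$ satisfy $\mathbb E\,\mathrm{KL}(P_V\|\mu_V)\le b\,\mathrm{KL}(P\|\mu)$.
- *The Efron–Stein inequality* [6, Theorem 3.1]. If $F$ is a function of independent variables and $F_l$ does not depend on the $l$-th variable, then $\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2$.

*Proof of Lemma 4.* Put $\gamma=1/(12m(m+3))$ and $K=\exp(2/\gamma)$. We take $\delta\le1/2$ sufficiently small in terms of $m$, as specified along the way. Assume that the first alternative fails. Then $q(B)<\delta$ for every tolerable $B$, and in particular $q=q(\emptyset)<\delta$.

Write $\Pr^*$ and $\mathbb E^*$ for the law of $Y$ conditioned on $Y\in\mathcal D$. For $U\subseteq N$ let
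$$\pi_U=\mathbb E[f\mid Y\setminus U].$$
Under $\Pr^*$, the set $Y\setminus U$ has density $\pi_U/q$ with respect to its original law. Let $\mathcal S$ be a random set with $\Pr(\mathcal S=S)=\hat f(S)^2/q$, and note that $\Pr(\mathcal S=\emptyset)=q$. Define
$$\theta(U)=\mathbb E^*\pi_U=\frac{\mathbb E\pi_U^2}{q}=\Pr(\mathcal S\cap U=\emptyset),\qquad\omega_B=1-\theta(B).$$

**Step 1: individual sets have little effect.** We claim that
$$1-q\le\sum_B\kappa_B\omega_B\le1,\qquad\qquad\sum_B\kappa_B\omega_B^2\le\delta.\tag{3}$$

Let $w(S)=\sum_{B:\,B\cap S\ne\emptyset}\kappa_B$. Then $\sum_B\kappa_B\omega_B=\mathbb Ew(\mathcal S)$, and $w(S)\ge1$ for $S\ne\emptyset$. This proves the lower bound.

Since $\mathcal D$ is a downset, $\pi_B=1$ exactly when $Y\cup B\in\mathcal D$. So $\phi_B:=\mathbb E[g_B\mid Y\setminus B]$ equals $\pi_B\mathbf 1[\pi_B<1]$, and
$$q\,\omega_B=\mathbb E[\pi_B(1-\pi_B)]=\mathbb Eg_B-\mathbb E\phi_B^2.$$
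Sum this with weights $\kappa_B$ and use (1). We obtain $\sum_B\kappa_B\omega_B\le1$, and also
$$\sum_B\kappa_B\,\mathbb E\phi_B^2\le q-q(1-q)=q^2.$$
The function $\phi_B$ vanishes unless $Y\setminus B\in\mathcal D$, an event of probability less than $\delta$. By Cauchy–Schwarz,
$$(q\omega_B)^2\le(\mathbb E\phi_B)^2\le\delta\,\mathbb E\phi_B^2.$$
Summing proves the last part of (3).

Let $Z=\sum_B\kappa_B$. Cauchy–Schwarz and (3) give $Z\ge(1-q)^2/\delta\ge1/(4\delta)$.

**Step 2: random unions.** Let $1\le j\le Z$, and let $U$ be the union of $j$ independent sets drawn from the distribution $\kappa/Z$. Each agent lies outside $U$ with probability $b_j=(1-1/Z)^j$. We claim that
$$b_j\le\mathbb E_U\theta(U)\le b_j+q,\qquad\qquad\operatorname{Var}_U\theta(U)\le\delta.\tag{4}$$

Indeed, $\mathbb E_U\theta(U)=\mathbb E(1-w(\mathcal S)/Z)^j$. The lower bound follows from Jensen's inequality and $\mathbb Ew(\mathcal S)\le1$. The upper bound holds because $w(S)\ge1$ for $S\ne\emptyset$. Omitting one sampled set $B$ from the union changes $\theta$ by at most $\omega_B$. So the Efron–Stein inequality and (3) bound the variance by $j\delta/Z\le\delta$.

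**Step 3: a zero–one law.** We show that under $\Pr^*$, the value $\pi_U$ is usually either close to $1$ or at most a constant multiple of $q$. Let
$$d(U)=\Pr\nolimits^*(Kq<\pi_U<1-\gamma).$$
For $U$ as in Step 2, we claim that
$$\mathbb E_U\,d(U)\le\gamma.\tag{5}$$

Put $\Lambda=\ln(1/q)$. Since $q<\delta$, by taking $\delta$ small we may assume that $Kq\le\gamma$, $K\Lambda q\le1$ and $\Lambda\ge2/\gamma^2$. For $0<x\le1$ define
$$\psi(x)=\ln(x/q)-\Lambda x+1,\qquad\Phi(x)=\psi(x)+q/x.$$
The relative entropy of $\Pr^*$ with respect to the law of $Y$ is $\Lambda$. Shearer's inequality with $V=N\setminus U$ therefore gives
$$\mathbb E_U\mathbb E^*\ln(\pi_U/q)\le b_j\Lambda.$$
By (4), $\mathbb E_U\mathbb E^*\pi_U\ge b_j$. Also $\mathbb E^*[q/\pi_U]=\Pr(\pi_U>0)\le1$. The two multiples of $\Lambda$ cancel, and we get
$$\mathbb E_U\mathbb E^*\Phi(\pi_U)\le2.$$

The function $\Phi$ is non-negative. For $x\le q$, this follows from $\ln(x/q)+q/x\ge1$ and $\Lambda x\le1$. For $x\ge q$, it follows from the concavity of $\psi$, since $\psi(q)\ge0$ and $\psi(1)=1$. Further,
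$$\psi(Kq)=2/\gamma-K\Lambda q+1\ge2/\gamma,\qquad\psi(1-\gamma)=\gamma\Lambda+\ln(1-\gamma)+1\ge2/\gamma.$$
By concavity, $\Phi\ge2/\gamma$ on $[Kq,1-\gamma]$. Markov's inequality now gives (5).

For any set $V$, splitting $\theta(V)=\mathbb E^*\pi_V$ according to the three ranges of $\pi_V$ gives
$$\begin{aligned}\Pr\nolimits^*(\pi_V\ge1-\gamma)&\ge\theta(V)-d(V)-\gamma,\\ \Pr\nolimits^*(\pi_V>Kq)&\le\theta(V)+d(V)+\gamma.\end{aligned}\tag{6}$$

**Step 4: the disjoint sets.** Let $j=\lfloor Z/m\rfloor$, and let $U_1,\dots,U_m$ be independent unions of $j$ samples each. Put
$$U=\bigcup_aU_a,\qquad U_{-a}=\bigcup_{c\ne a}U_c,\qquad W_a=U\setminus U_{-a}.$$
The sets $W_a$ are pairwise disjoint. As $Z\to\infty$, the difference $b_{(m-1)j}-b_{mj}$ tends to $e^{-1}(e^{1/m}-1)>1/(3m)$. Since $Z\ge1/(4\delta)$, we may assume that $j\ge1$ and that this difference is at least $1/(3m)$.

Steps 2 and 3 apply to each of $U,U_{-1},\dots,U_{-m}$. So we can fix an outcome for which the sum of $|\theta(V)-\mathbb E\theta(V)|+d(V)$ over these $m+1$ random sets is at most $(m+1)(\sqrt\delta+\gamma)$. Let $\mathcal E_a$ be the event that $\pi_{U_{-a}}\ge1-\gamma$ and $\pi_U\le Kq$. By (4) and (6),
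$$\begin{aligned}\Pr\nolimits^*(\mathcal E_a)&\ge\theta(U_{-a})-\theta(U)-d(U_{-a})-d(U)-2\gamma\\&\ge\frac1{3m}-\delta-(m+1)\sqrt\delta-(m+3)\gamma\ \ge\ \frac1{6m},\end{aligned}$$
provided that $\delta+(m+1)\sqrt\delta\le1/(12m)$.

Let $\mathcal A=\{Y\setminus U:Y\in\mathcal E_a\}$. The density $\pi_U/q$ is at most $K$ on $\mathcal A$, so under the original law
$$\Pr(Y\setminus U\in\mathcal A)\ge\frac1{6mK}.$$
For each $z\in\mathcal A$ there is $z'\subseteq W_a$ with $\pi_{U_{-a}}(z\cup z')\ge1-\gamma$. The function $\pi_{U_{-a}}$ is non-increasing, so
$$\Pr(Y\setminus W_a\in\mathcal D\mid Y\setminus U=z)=\pi_{U_{-a}}(z)\ge1-\gamma\ge\tfrac12.$$
Hence $q(W_a)\ge1/(12mK)$ for every $a$. Taking $\delta\le1/(12mK)$ gives the second alternative. □

### 5.2 Covering almost all agents

The next lemma is a version, for several families, of Frankl's random walk bound [9]. We prove it by an induction in the style of Talagrand [17]. It does not use (1).

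**Lemma 5.** *Let $t\ge1$ be an integer and let $x\in(0,1)$ satisfy $(1-s+sx)^t\le x$. Let $V_1,\dots,V_T$ be subsets of a finite set $N$ such that each element lies in at least $t$ of them. For each $l$, let $\mathcal D_l$ be a non-empty downset of subsets of $V_l$, and put $\mu_l=\Pr(Y\cap V_l\in\mathcal D_l)$. Let $\ell$ be the minimum of $|N\setminus\bigcup_lB_l|$ over all choices $B_l\in\mathcal D_l$. Then $\prod_l\mu_l\le x^\ell$.*

*Proof.* We use induction on $|N|$, the empty case being trivial. Fix $i\in N$ and define downsets on $V_l\setminus\{i\}$ by
$$\mathcal D_l^0=\{B\in\mathcal D_l:i\notin B\},\qquad\mathcal D_l^1=\{B\setminus\{i\}:i\in B\in\mathcal D_l\}\subseteq\mathcal D_l^0.$$
Denote their probabilities by $\alpha_l>0$ and $y_l\alpha_l$, where $0\le y_l\le1$. Let $y=\max_ly_l$. We have $\mu_l=\alpha_l(1-s+sy_l)$ if $i\in V_l$, and $\mu_l=\alpha_l$ otherwise. Hence
$$\prod_l\mu_l\le(1-s+sy)^t\prod_l\alpha_l.$$

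Any choice from the families $\mathcal D_l^0$ leaves at least $\ell-1$ elements of $N\setminus\{i\}$ uncovered. By induction, $\prod_l\alpha_l\le x^{\ell-1}$. This settles the case $y\le x$.

If $y>x$, replace $\mathcal D_l^0$ by $\mathcal D_l^1$ for one index with $y_l=y$. Now any choice leaves at least $\ell$ elements of $N\setminus\{i\}$ uncovered, so $y\prod_l\alpha_l\le x^\ell$. The convex function $u\mapsto(1-s+su)^t-u$ is non-positive at $x$ and at $1$. Thus $(1-s+sy)^t\le y$, which completes the proof. □

### 5.3 Covering the remaining agents

Covering $O(1/s)$ leftover agents one at a time would spoil the constant. An empty core lets us cover them in large groups.

**Lemma 6.** *Let $L\ge1$ be an integer, $0<\epsilon\le1$ and $s<L^{-2}(\epsilon/L)^L$. If (1) holds, then every set $R$ of at least $\epsilon/s+L$ agents contains a tolerable set of size $L$.*

*Proof.* Suppose not. Then every tolerable set has fewer than $L$ agents in $R$. Since $g_{\{i\}}\le g_B$ for $i\in B$, (1) gives
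$$\sum_{i\in R}\mathbb Eg_{\{i\}}\le\sum_B\kappa_B\,|B\cap R|\,\mathbb Eg_B\le Lq.$$

Let $q_j=\Pr(Y\in\mathcal D,\ |Y\cap R|=j)$, so that $q_L=0$ and $q=\sum_{j<L}q_j$. Fix $j<L$. Consider the pairs $(F,i)$ with $F\in\mathcal D$, $|F\cap R|=j$ and $i\in R\setminus F$, and give each the weight $\Pr(Y=F)$. Their total weight is at least $(\epsilon/s)q_j$.

The pairs with $F\cup\{i\}\notin\mathcal D$ weigh at most $Lq$, by the display above. The other pairs weigh at most $(L/s)q_{j+1}$, because $\Pr(Y=F)\le\Pr(Y=F\cup\{i\})/s$ and each set $F\cup\{i\}$ arises at most $L$ times. Therefore
$$q_j\le\frac L\epsilon\,(sq+q_{j+1}).$$
Iterating downward from $q_L=0$ gives $q_j\le L(L/\epsilon)^Lsq$. Summing over $j$ yields $q\le L^2(L/\epsilon)^Lsq<q$, a contradiction. □

*Proof of Theorem 5.* Let $\epsilon=\min\{1,\eta/6\}$ and $m=1+\lceil1/\epsilon\rceil$, and take $\delta$ from Lemma 4. Put $t=\lceil(1+\epsilon)/s\rceil$ and $x=1/(1+\epsilon)$. Then
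$$(1-s+sx)^t\le e^{-st(1-x)}\le e^{-\epsilon}\le x.$$
We apply Lemma 5, always taking $\mathcal D_l$ to be the family of tolerable subsets of $V_l$.

- In the first alternative of Lemma 4, the ground set is $N\setminus B$ and the $V_l$ are $t$ copies of it. One more tolerable set, $B$ itself, covers $B$.
- In the second alternative, the ground set is $N$ and the $V_l$ consist of $\lceil t/(m-1)\rceil$ copies of each $N\setminus W_a$. Since the $W_a$ are disjoint, every agent lies in at least $t$ of these sets.

In both cases $\mu_l\ge\delta$ for all $l$. The number of tolerable sets used is at most
$$(1+\epsilon)t+m\le\frac{(1+\epsilon)^2}{s}+m+2\le\frac{m+6}{s}.$$
By Lemma 5, they can be chosen to leave at most $A/s$ agents uncovered, where
$$A=\frac{(m+6)\ln(1/\delta)}{\ln(1+\epsilon)}$$
depends only on $\epsilon$.

Let $L=\lceil A/\epsilon\rceil$, and assume that $s$ is small enough for Lemma 6. Remove tolerable sets of size $L$ from the uncovered agents for as long as possible. This uses at most $\epsilon/s$ sets and leaves fewer than $\epsilon/s+L$ agents. We cover these by singletons, which are tolerable by Lemma 2. Altogether,
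$$\nu(v)\le\frac{(1+\epsilon)^2+2\epsilon}{s}+m+L+2\le\frac{1+6\epsilon}{s}\le\frac{1+\eta}{s},$$
provided also that $s\le\epsilon/(m+L+2)$. Both requirements on $s$ depend only on $\eta$.

Finally, for large $k$ the value $s=(1+\eta)/k$ meets these requirements, and an empty core would force $\nu(v)\le k$. By Lemma 1, this value is $k$-stabilizing. □

This completes the proof of Theorem 1. Its upper bounds extend to all subgames and to some games that are not simple.

**Corollary 1.** *Let $v$ be a monotone game in which every $k$ coalitions of positive value share an agent. If $s$ is $k$-stabilizing and $1-r_i\ge s$ for all $i$, then $v^{\mathbf r}$ is totally balanced.*

*Proof.* The game $v$ is a non-negative combination of the simple games $\mathbf 1[v\ge c]$, where $c$ ranges over its positive values. Each has Nakamura number greater than $k$. The same combination of core imputations of their extensions lies in the core of $v^{\mathbf r}$. The hypothesis passes to every restriction of $v$. □

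## 6 Conclusions and Related Work

A non-trivial simple game with reliable agents has a core only if all its winning coalitions share an agent. We have shown that when every agent fails with probability at least $s$, it is enough that every $(1+o(1))/s$ of them share an agent, as $s\to0$. No smaller constant works.

The result covers weighted voting games whose quota exceeds a $1-1/k$ fraction of the total weight. It also covers the game whose agents are the edges of a connected graph $(V,E)$ and whose winning coalitions connect all vertices, whenever $k(|E|-|V|+1)<|E|$. It adds nothing for the source–target network game of [3], whose Nakamura number is $2$ or $\infty$ by Menger's theorem. Some intersection hypothesis is necessary: with two agents who each win alone, the core is empty whenever both survival probabilities are positive.

The model and the question come from Bachrach, Meir, Feldman and Tennenholtz [3], whose result for games with a veto agent is the case $\nu=\infty$. Bachrach, Kash and Shah [2] proved that increasing failure probabilities preserves exact and approximate total balancedness and convexity. Bachrach and Shah [5] studied weighted voting games with failures, and Bachrach, Savani and Shah [4] studied max games. The subsidy in Theorem 4 is the cost of stability of [1]. Nakamura [16] introduced his number for voting with ordinal preferences, where it determines how many alternatives a rule can handle while always having a core.

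The closest mathematical precedents concern $k=2$. Galicza and Pete [13] observed that the variance explained by a set of independent coordinates defines a convex game, and compared it with the probability that the set determines a Boolean function. The proof of Theorem 2 applies this idea to $v(X)-v(N\setminus X)$. Following the proof of Chvátal's conjecture by Chang, Liu and Liu [7], Keevash [14] proved Kahn's flow conjecture. His theorem, applied to the same function and the downset $2^C$, contains the inequality in our proof of Theorem 2, although it is not phrased in terms of cores. We claim no novelty for that inequality. These results use pairwise intersection and give no stabilizing failure probability below $1/2$. Lemma 4 is related in spirit to the theorems of Friedgut and Bourgain on coarse thresholds [10], with an arbitrary fractional partition in place of single coordinates.

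We leave three questions open. Is $\sigma_k=1/k$ for every $k$? For $k=3$ we know only that $1/3\le\sigma_3\le1/2$. Can the imputations whose existence follows from Theorems 3 and 5 be approximated in polynomial time, as in Algorithm 1? Finally, does some constant failure probability below $1$ give every matching game on a general graph a non-empty core?
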